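# Spurious overlaps can lift highly diluted attractor networks to the sparse-coding Gardner bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Hebbian learning rule is dominated by depression, the small overlaps with memories that are not being recalled can add up to a negative mean current. Benedetti, Brunel, Marinari and Pereira-Obilinovic found this current and showed, for particular parameters, that it increases storage capacity. We determine how large the increase can be, for their logistic rate neurons with a positive threshold, in the limit of extreme dilution. We first prove the time-dependent mean field equations. Without the current, capacity is bounded by a constant, uniformly over separable learning rules with a centered presynaptic function. With the current, capacity can diverge as the coding level $p$ goes to zero. A three-level rule, with no added inhibition and no tuning of the threshold, retrieves memories from nearby cues up to the Gardner value $1/(2p\ln(1/p))$, or $1/e$ of this value with exponential forgetting. No rule in this class does better, even with arbitrary control of a common threshold. Step-shaped rules reach the order $1/(p\ln^2(1/p))$ and no more. For their stationary states we obtain the sharp constant and characterize the optimal bias toward depression. Evaluated numerically, this bias is 0.64 standard deviations with forgetting and 0.70 without. The rule inferred from cortical data has 0.65.

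## I. Introduction

Attractor networks store far more memories when each memory activates only a small fraction $p$ of the neurons. Gardner found that optimal couplings store about $1/(2p\ln(1/p))$ patterns per connection as $p\to0$ [2]. The covariance rule reaches the same value [3–5], but it relies on a separate mechanism to keep the other neurons silent, such as a tuned threshold, global inhibition, or a threshold that follows the activity [6]. This matters for neurons that fire in the absence of input, because their background activity produces crosstalk that does not vanish with $p$.

Learning rules inferred from inferior temporal cortex are not covariance rules: their dependence on the postsynaptic rate has a negative average [7]. Numerical studies found these rules close to optimal within a parametric family [1,8]. Benedetti et al. [1] identified a mechanism. In such networks the *spurious overlaps*, those with all the non-retrieved memories, generate a mean current $S$ that suppresses background neurons. Their evidence is a formal mean field theory, solved numerically and compared with simulations. It leaves open whether $S$ is a bounded correction or can replace threshold control altogether, and how much depression is best.

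We answer both questions in the sparse coding limit of the highly diluted model. We prove the mean field equations, including the time course of $S$ (Theorem 1). Capacity is bounded when $S=0$ (Theorem 2), while $S$ alone can bring the network to the Gardner value (Theorem 3). The step-shaped limit of the inferred rule falls short of this value by exactly one logarithmic factor (Theorem 4). Among its stationary states, the optimal bias is given by a variational problem that contains no neuronal parameter (Theorem 5).

## II. The model

We consider $N$ neurons whose rates obey

$$
\dot r_i=-r_i+\Phi(\lambda_i),\qquad \lambda_i=\sum_{j\ne i}c_{ij}J_{ij}r_j,\qquad \Phi(x)=\frac1{1+e^{\theta-x}},\tag{1}
$$

with a fixed $\theta>0$. Rates are in units of the maximal rate and inputs in units of the inverse gain. The fit used in [1] has $\theta\approx2.02$. The $c_{ij}$ are independent Bernoulli variables of mean $K/N$, and

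$$
J_{ij}=\frac1K\sum_{\alpha\ge0}k(\alpha/K)\,f(\xi_i^\alpha)\,g(\xi_j^\alpha).\tag{2}
$$

The patterns $\xi_i^\alpha$ are independent standard Gaussians. The POST function $f$ and the PRE function $g$ are bounded and not almost surely zero. As in [1], we always assume $\langle g\rangle=0$.

We treat two kernels. Write $I_n=\int_0^\infty k^n$ and $\beta=I_2/I_3$, and define $\omega$ by the table.

| | $k(s)$ | $I_2$ | $\beta$ | $\omega$ |
|---|---|---|---|---|
| no forgetting [8] | $\mathbf 1\{s\le\tau\}$ | $\tau$ | $1$ | $1$ |
| forgetting [1,9] | $e^{-s/\tau}$ | $\tau/2$ | $3/2$ | $1/e$ |

We recall the memory $\mu=\lfloor sK\rfloor$, of age $s$ and strength $\Lambda=k(s)>0$. For both kernels,

$$
s\le\omega I_2/\Lambda^2.\tag{3}
$$

A *cue* sets $r_i(0)\in[0,1]$ to a function of $\xi_i^\mu$ and of an independent i.i.d. variable $\zeta_i$.

To define a sparse code, let $\eta=\mathbf 1\{\xi>\xi_p\}$ with $\langle\eta\rangle=p$, and put $L=\ln(1/p)$. Neurons with $\eta=1$ in the recalled pattern are its *foreground*, and the others are its *background*. Our constructions use the rules

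$$
g=\frac{\psi-\langle\psi\rangle}{V},\qquad f=b\left(\psi-\langle\psi\rangle-\epsilon\sqrt V\right),\qquad V=\operatorname{Var}\psi .\tag{4}
$$

Here $\psi(\xi)$ vanishes on the background, is at least $1$ on the foreground, and satisfies $\langle\psi^2\rangle\sim p$ as $p\to0$. The learning rate is $b>0$, and $\epsilon=-\langle f\rangle/\sqrt{\operatorname{Var}f}$ is the *depression bias*. The choice $\psi=\eta$ gives the *step rules*, which are the steep limit of the sigmoidal rules of [1,8].

## III. Mean Field Theory analysis

We let $N\to\infty$ first and $K\to\infty$ afterwards, the standard limit of extreme dilution [10]. The limiting neuron obeys

$$
\dot r=-r+\Phi(\lambda),\qquad \lambda(t)=S(t)+\Lambda f(\xi)\,m(t)+h(t),\qquad m(t)=\langle g(\xi)r(t)\rangle .\tag{5}
$$

The field $h$ is a centered Gaussian process, independent of $(\xi,\zeta)$, with covariance

$$
\Delta(t,t')=w\,q(t,t'),\qquad q(t,t')=\langle r(t)r(t')\rangle,\qquad w=I_2\langle f^2\rangle\langle g^2\rangle .\tag{6}
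$$

We write $\Delta(t)$ and $q(t)$ for the values at equal times. The spurious current is

$$
S(t)=-\kappa\int_0^te^{-(t-u)}R(t,u)\,\Delta(u)\,\langle\Phi''(\lambda(u))\rangle\,du,\qquad 
\kappa=-\frac{\langle f\rangle\langle gf^2\rangle}{2\beta\langle f^2\rangle},\tag{7}
$$

where

$$
R(t,u)=\frac1{I_3}\int_0^\infty k(s')^3\,e^{k(s')\int_u^t\chi}\,ds',\qquad \chi(t)=\langle fg\rangle\langle\Phi'(\lambda(t))\rangle .
$$

**Theorem 1.** *Fix the rule, the kernel, the age and the cue. Equations (5)–(7) have a unique solution. As $N\to\infty$ and then $K\to\infty$, the empirical law of $(\xi_i^\mu,r_i,\lambda_i)$ at any finite set of times converges in probability to the law of $(\xi,r,\lambda)$.*

The proof is in Appendix A. All further results concern (5)–(7).

Stationary states are described, following [1,11], by the variance $\Delta_0$ of $h$ and its long-time covariance $\Delta_\infty\in[0,\Delta_0]$. Let $\mathcal C(z)=\langle\Phi(\lambda)\Phi(\lambda')\rangle$, where the two fields share $\xi$ and their noises have variance $\Delta_0$ and covariance $z$. A *stationary state* is a solution with $\chi<1$ of

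$$
\begin{gathered}
m=\langle g\Phi\rangle,\qquad 
S=-\frac{\kappa\Delta_0\langle\Phi''\rangle}{I_3}\int_0^\infty\frac{k(s')^3\,ds'}{1-\chi k(s')},\\
\Delta_\infty=w\,\mathcal C(\Delta_\infty),\qquad 
\frac{\Delta_0^2-\Delta_\infty^2}{2}=w\int_{\Delta_\infty}^{\Delta_0}\mathcal C(z)\,dz .
\end{gathered}\tag{8}
$$

The condition $\chi<1$ is the criterion of [1,9] for stability against the most recent memory. We follow those works in calling a state *chaotic* if $\Delta_\infty<\Delta_0$.

For static states, (8) confirms the formula for $S$ in [1]. For chaotic states it corrects it: the factor $\langle\Phi^2\rangle$ in Appendix B of [1] must be replaced by the smaller quantity $\langle r^2\rangle=\Delta_0/w$.

We measure recall by the fraction of misclassified neurons, relative to the size of the foreground:

$$
\mathcal E(t)=\frac1p\Pr\big[\mathbf 1\{\lambda(t)>\theta\}\ne\eta\big].
$$

For a family of networks indexed by $p\to0$, a memory is *retrieved* if $\lim_{p\to0}\limsup_{t\to\infty}\mathcal E(t)=0$. Capacity is the largest age at which this is possible.

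## IV. How much capacity spurious overlaps provide

We begin with networks that have no spurious current. They include every network with $\langle f\rangle=0$, and also the naive theory of [1], in which $S$ is set to zero by hand.

**Theorem 2.** *Consider (5)–(6) with $S\equiv0$. For every $f$, $g$, $\tau$ and cue, $m(t)$ decays exponentially to zero whenever*

$$
s>\frac{2\omega}{\pi\,\Phi(0)^2}.
$$

Without $S$, sparse coding therefore gives at most a bounded capacity. With $S$, the situation changes. For the rules (4),

$$
\langle fg\rangle=b,\qquad w=I_2b^2(1+\epsilon^2),\qquad \kappa=\frac{b\,\epsilon\,(\gamma-2\epsilon)}{2\beta(1+\epsilon^2)},\tag{9}
$$

where $\gamma=\langle(\psi-\langle\psi\rangle)^3\rangle/V^{3/2}$ is the skewness of $\psi$. Signal and noise depend on second moments of the rule, whereas the current depends on a third moment. A rule with large skewness can thus generate a strong current at almost no cost in noise.

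We call a cue *$\delta_0$-close* if $\langle(r(0)-\eta)^2\rangle\le\delta_0^2\,p$. Such a cue may both omit foreground neurons and activate background neurons.

**Theorem 3.** *(a) For any $f$, $g$, $\tau$ and cue, retrieval requires $s\le(1+o(1))\,\omega/(2pL)$. This remains true if $S(t)$ is replaced by an arbitrary function of time.*

*(b) Take a rule (4) with $b=L/\sqrt\omega$, $\epsilon\to0$ and $\epsilon\gamma=p^{-3/4+o(1)}$. Fix $\delta\in(0,1)$, and choose $\tau$ so that $I_2=(1-\delta)\omega/(2pL)$. There is $\delta_0>0$ such that all memories of age*

$$
s\le(1-\delta)\,\frac{\omega}{2p\ln(1/p)}
$$

*are retrieved from all $\delta_0$-close cues, uniformly in the age and the cue. At large times, $\langle(r-\eta)^2\rangle=o(p)$ and $\chi=o(1)$.*

An example is the increasing three-level function with $\psi=p^{-1/4}$ on the top fraction $p^{3/2}/L$ of the inputs, $\psi=1$ on the rest of the foreground, and $\epsilon=1/L$. It has $\langle\psi^2\rangle\sim p$ and $\gamma\sim p^{-3/4}/L$. The rule depends on neither $\theta$ nor $\delta$. The current is zero when the cue is presented, and the network builds up the threshold it needs during recall.

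Step rules have the smaller skewness $\gamma\sim p^{-1/2}$, and they lose one logarithmic factor.

**Theorem 4.** *(a) Take the step rule with $\epsilon=1/\sqrt2$ and $b=4\beta L/\sqrt3$, and choose $\tau$ so that $I_2=1/(8\beta^2pL^2)$. There is $\delta_0>0$ such that all memories of age $s\le1/(8pL^2)$ are retrieved from all $\delta_0$-close cues, with $\chi=o(1)$ at large times.*

*(b) There is a constant $C$ such that, for any step rule, $\tau$ and cue, retrieval requires $s\le C/(pL^2)$ for small $p$.*

The scaling has a simple explanation. Background neurons lie on the exponential tail of $\Phi$. When $S\approx-L/2$, they fire at rates of order $\sqrt p$, so their crosstalk is comparable to that of the foreground. Since $\kappa$ is of order $L/\sqrt p$, this weak activity sustains the current. The balance holds only while the noise variance is of order one, whereas the Gardner value needs a variance of order $L$.

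Theorems 2 and 3(a) are proved in Appendix B, Theorems 3(b) and 4(a) in Appendix C, and Theorem 4(b) in Appendix D.

## V. The optimal bias toward depression

In [1], capacity is computed from the stationary mean field equations. For stationary states of step rules we can find it sharply. Define

$$
U(d)=\frac{d^2/2}{e^d-1-d},\qquad 
\mathcal B(A)=\max_{d\ge0}\ U(d)\,\big(A+U(d)+d\big)^2e^{-A-U(d)},\tag{10}
$$

with $U(0)=1$. Consider the triples $j>0$, $x>0$, $0<\Lambda\le1$ that satisfy

$$
\beta^2j\,\frac{(1+x)^3}{x}\le\mathcal B\!\left(\frac{j(1+x)}{4\Lambda^2}\right).\tag{11}
$$

Without forgetting, let $C_*$ be the maximum of $j$ under (11) with $\Lambda=1$. With forgetting, let $C_*$ be the maximum of $j\ln\Lambda^{-2}$ under (11).

**Theorem 5.** *Consider stationary states of step rules with $\mathcal E\to0$ as $p\to0$, where $b$, $\epsilon$, $\tau$ and $s$ depend arbitrarily on $p$. Then*

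$$
\limsup_{p\to0}\ s\,p\ln^2(1/p)\le C_*,
$$

*and there is such a family with $spL^2\to C_*$. Along every family with $spL^2\to C_*$:*

- *the states are eventually chaotic, and $\chi\to0$;*
- *every limit point of $(I_2pL^2,\epsilon^2,\Lambda)$ is a maximizer $(j,x,\Lambda)$;*
- *$0<\liminf\epsilon\le\limsup\epsilon\le1/\sqrt2$.*

The proof is in Appendix D. The optimal mean of the POST function is thus negative, and of the order of its standard deviation. The threshold $\theta$ does not appear in (11). Numerical maximization gives the following values, which are not used in any proof.

| | $C_*$ | optimal $\epsilon$ |
|---|---|---|
| no forgetting | 0.33 | 0.70 |
| forgetting | 0.32 | 0.64 |

The sigmoidal POST function fitted to cortical data has $x_f=26.6$ Hz, $\beta_f=0.28$ s and $q_f=0.83$, in the notation of [1]. Numerical integration gives it a mean of $-0.120$ and a standard deviation of $0.185$, so $\epsilon\approx0.65$.

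The closeness of these numbers may be partly accidental. The fitted rule has a finite slope and $p\approx0.05$, and the limit $p\to0$ is approached only logarithmically. The modified value $x_f=22$ Hz, used in the simulations of [1], gives a considerably smaller bias.

## VI. Conclusions

In highly diluted networks of spontaneously active logistic neurons, the spurious current makes the difference between a bounded capacity and one that diverges in the sparse limit. With a sufficiently skewed rule, it performs as well as any control of a common threshold. With a step rule it comes within one logarithm of that optimum, and the best stationary performance requires a specific excess of depression.

Our results hold in the order of limits $N\to\infty$, $K\to\infty$, $t\to\infty$, $p\to0$, and they assume $\langle g\rangle=0$ exactly. Retrieval is proved for cues near the sparse code $\eta$. For step rules, the sharp constant concerns the existence of stationary states. We prove dynamical retrieval up to the constant $1/8$, and we have not shown that the dynamics reaches $C_*$.

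## Appendix A: Dynamic Mean Field Theory

In the appendices, $c$ and $C$ are positive constants that may change from line to line, and $Z$ is a standard Gaussian. We use Price's theorem [13]: for jointly Gaussian $X,X'$, the derivative of $\mathbb E[F(X)G(X')]$ is $\mathbb E[F'G']$ with respect to the covariance, and $\frac12\mathbb E[F''G]$ with respect to the variance of $X$.

The reduction to a tree follows [10], and the second-order expansion in a single pattern is the idea of [1]. What remains is to control that expansion to order $o(1/K)$. Fix a time interval $[0,T]$. In this appendix, constants may depend on $T$ and on the model, but not on $K$ or on the pattern index.

### 1. The limit $N\to\infty$

We have $|J_{ij}|\le C$ and $0\le r_i\le1$. The $n$th Picard iterate of the integral form of (1) at neuron $i$ depends only on the incoming neighborhood of $i$ of depth $n$. It differs from $r_i$ by at most $W_n(CT)^n/n!$, where $W_n$ counts the directed walks of length $n$ ending at $i$. The corresponding field differs from $\lambda_i$ by at most $CW_{n+1}(CT)^n/n!$.

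The depth-$n$ neighborhoods of two given neurons converge in total variation to independent Galton–Watson trees with Poisson$(K)$ offspring. On these trees $\mathbb EW_n=K^n$, so the Picard iterates converge. Letting $N\to\infty$ and then $n\to\infty$, empirical averages converge in probability to expectations at the root of the tree.

Each vertex carries the marks $(\zeta,(\xi^\alpha)_\alpha)$. The children $j$ of the root, with their marks and rates, are independent copies of the root, and they are independent of its marks. Write $k_\alpha=k(\alpha/K)$, $f^\alpha=f(\xi^\alpha)$ and $g^\alpha=g(\xi^\alpha)$. Then

$$
\lambda=\sum_jJ_jr_j=\sum_\alpha k_\alpha f^\alpha X^\alpha,\qquad X^\alpha=\frac1K\sum_jg_j^\alpha r_j,\qquad \mathbb EX^\alpha=m^\alpha:=\mathbb E[g^\alpha r].
$$

Given the marks of the root, $J_j$ is a sum of independent bounded centered terms, and $X^\alpha$ is compound Poisson. Hence $\|J_j\|_4$ and $\|X^\alpha(t)-m^\alpha(t)\|_4$ are $O(K^{-1/2})$.

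### 2. A single spurious overlap

Fix $\alpha\ne\mu$. Let $\hat\lambda=\lambda-k_\alpha f^\alpha X^\alpha$, and let $\hat r$ be the rate driven by $\hat\lambda$ from the same initial value. The triple $(\hat\lambda,\hat r,X^\alpha)$ is independent of $\xi^\alpha$, and $\sup_t|r-\hat r|\le C\int_0^T|X^\alpha|$. Since $\langle g\rangle=0$,

$$
\dot m^\alpha+m^\alpha=\mathbb E\big[g^\alpha(\Phi(\lambda)-\Phi(\hat\lambda))\big],\qquad m^\alpha(0)=0.
$$

The right side is $O(|m^\alpha|+K^{-1/2})$. Gronwall's inequality gives $\|X^\alpha(t)\|_4=O(K^{-1/2})$, and Taylor's formula then gives

$$
\dot m^\alpha+m^\alpha=k_\alpha\langle fg\rangle\,\mathbb E[X^\alpha\Phi'(\hat\lambda)]+\tfrac12k_\alpha^2\langle gf^2\rangle\,\mathbb E[(X^\alpha)^2\Phi''(\hat\lambda)]+O(K^{-3/2}).\tag{A1}
$$

We use the Mecke formula [12]. The expectation of a sum over children is $K$ times the expectation of the summand at an additional independent child. For a sum over ordered pairs of distinct children, one adds two children and multiplies by $K^2$.

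Label the additional child $1$, and let $\hat J_1$ be its coupling without pattern $\alpha$. Let $\mathbb E'$ condition on all marks of the root except $\xi^\alpha$. For a bounded functional $F$ of the path, Lipschitz in the supremum norm,

$$
\mathbb E'[X^\alpha(t)F(\hat\lambda)]=m^\alpha(t)\,\mathbb E'F(\hat\lambda)+\mathbb E'[g_1^\alpha G(r_1)],\tag{A2}
$$

where $G(r)=r(t)\,[F(\hat\lambda+\hat J_1r)-F(\hat\lambda)]$.

On paths with values in $[0,1]$, the Lipschitz constant of $G$ is at most $2|\hat J_1|\operatorname{Lip}F$. Moreover $\mathbb E'[g_1^\alpha G(\hat r_1)]=0$. The last term of (A2) is therefore $O(\operatorname{Lip}F/K)$. Inserting this into (A1) and applying Gronwall's inequality again gives $m^\alpha=O(1/K)$.

It follows that, for every $H\in C^2([0,1]^2)$ and every value of the conditioned marks,

$$
\big|\mathbb E'[g^\alpha H(r(t),r(t'))]\big|\le C\|H\|_{C^2}/K.\tag{A3}
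$$

To see this, expand $H$ around $\hat r$, using

$$
r(t)-\hat r(t)=k_\alpha f^\alpha\int_0^te^{-(t-u)}\Phi'(\hat\lambda(u))X^\alpha(u)\,du+O\Big(\int_0^T(X^\alpha)^2\Big).
$$

The zeroth-order term vanishes. The first-order terms have the form (A2), so they are $O(\|H\|_{C^2}/K)$, as is the remainder.

Now take $F=\Phi'(\hat\lambda(t))$ in (A2). Then $G$ is a function of $r_1(t)$ with $C^2$ norm $O(|\hat J_1|)$. Applying (A3) to child $1$ gives

$$
\mathbb E[X^\alpha\Phi'(\hat\lambda)]=m^\alpha\,\mathbb E\Phi'(\lambda)+O(K^{-3/2}).
$$

For the second term of (A1), the Mecke formula gives

$$
\mathbb E[(X^\alpha)^2\Phi''(\hat\lambda)]=\frac1K\mathbb E\big[(g_1^\alpha r_1)^2\Phi''(\hat\lambda+\hat J_1r_1)\big]+\mathbb E\big[g_1^\alpha g_2^\alpha r_1r_2\,\Phi''(\hat\lambda+\hat J_1r_1+\hat J_2r_2)\big].
$$

The last term is $O(K^{-2})$, by (A3) applied to each child in turn. In the first term we may drop $\hat J_1r_1$ and exchange $r_1$ with $\hat r_1$ at a cost $O(K^{-3/2})$. Therefore

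$$
\frac{d}{dt}Km^\alpha=-\big(1-k_\alpha\langle fg\rangle\mathbb E\Phi'(\lambda)\big)Km^\alpha+\tfrac12k_\alpha^2\langle gf^2\rangle\langle g^2\rangle\,\mathbb E[r^2]\,\mathbb E\Phi''(\lambda)+O(K^{-1/2}).\tag{A4}
$$

### 3. The Gaussian limit

Given the marks of the root, $\lambda$ is a compound Poisson sum. Its mean is $\sum_\alpha k_\alpha f^\alpha m^\alpha$. Since $m^\alpha=O(1/K)$ for $\alpha\neq\mu$, this mean differs by $O(K^{-1/2})$ in $L^2$ from

$$
\Lambda f^\mu m^\mu+S_K,\qquad S_K=\langle f\rangle\sum_{\alpha\ne\mu}k_\alpha m^\alpha .
$$

Writing $\mathbb E_1$ for the average over a child, its covariance is

$$
K\,\mathbb E_1[J_1^2r_1(t)r_1(t')]=\sum_\alpha k_\alpha f^\alpha\,\mathbb E_1[g_1^\alpha J_1r_1(t)r_1(t')].
$$

The term $\alpha=\mu$ is $O(K^{-1/2})$. In each other term, write $J_1=\hat J_1+k_\alpha f^\alpha g_1^\alpha/K$. By (A3), the first part contributes $O(K^{-3/2})$ to the expectation. The second contributes $k_\alpha f^\alpha\langle g^2\rangle\mathbb E[r(t)r(t')]/K+O(K^{-3/2})$. By the law of large numbers, the covariance is $w\,\mathbb E[r(t)r(t')]+o(1)$ in probability. Since $K\mathbb E_1|J_1|^3\to0$, the finite-dimensional laws of $\lambda$ are asymptotically Gaussian with these moments.

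The functions $m^\mu$, $\mathbb E[r(t)r(t')]$ and $S_K$ are bounded and Lipschitz, uniformly in $K$. Along any subsequence on which they converge, $\lambda$ converges in finite-dimensional law. The rate is a time integral of a bounded function of $\lambda$, so its joint moments with bounded continuous functions of $\lambda$ converge too. The limit satisfies (5) and (6). Integrating (A4) and summing over $\alpha$ gives (7).

Finally, (5)–(7) are Volterra equations for $(m,q,S)$. By Price's theorem their integrands are Lipschitz in these unknowns. Gronwall's inequality gives uniqueness, and hence convergence of the whole sequence. This proves Theorem 1. ∎

## Appendix B: Gaussian averages and general bounds on capacity

### 1. Averages of the transfer function

Let $\phi(x)=\Phi(\theta+x)$. Note that $0<\phi'\le\phi$ and $|\phi''|\le\phi$. Define

$$
\nu_\Delta(y)=\mathbb E\,\phi(-y+\sqrt\Delta Z),\qquad \rho=-\partial_y\nu,\qquad \ell_\Delta(y)=-\partial_y\ln\rho .
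$$

In (a) and (c) below, $\phi$ and its derivatives are evaluated at $-y+\sqrt\Delta Z$.

**Lemma.** *Let $y,\Delta>0$.*

*(a) The function $\ell_\Delta$ is positive and nondecreasing. Moreover $\rho\ge\ell\nu$, $\ \ell^2\nu\le\mathbb E\phi''\le\nu$, and $\mathbb E\phi^2\le e^\Delta\nu^2$.*

*(b) If $\Delta\ge32$, then $\ell_\Delta(y)\ge\min\{y/(2\Delta),1/4\}$.*

*(c) We have $e^{-y+\Delta/2}(1-e^{-y+3\Delta/2})\le\nu\le e^{-y+\Delta/2}$. As $y\to\infty$, uniformly for bounded $\Delta$, we have $\ell\to1$ and $\mathbb E\phi''\sim\nu$. In the same limit, two such fields $X,X'$ with covariance $z$ satisfy $\mathbb E[\phi(X)\phi(X')]\sim\nu^2e^z$.*

*(d) Let $X,X'$ be jointly Gaussian with means $-y,-y'$, variances $\Delta,\Delta'\in[D,2D]$, and covariance at least $D/3$. If $y,y'\ge\sqrt{LD}$, then, with an absolute constant $c$,*

$$
\mathbb E[\phi(X)\phi(X')]\ge c\,e^{c\min(D,L)}\,\nu_\Delta(y)\,\nu_{\Delta'}(y').
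$$

*Proof.* (a) Let $T$ have the logistic density $\phi'$. Then $\rho$ is the density of $T+\sqrt\Delta Z$. It is log-concave, as a convolution of log-concave densities, so $\ell$ is nondecreasing. Given $T+\sqrt\Delta Z=y$, the density of $T$ is proportional to $\phi'(x)e^{-x^2/2\Delta}e^{xy/\Delta}$, and

$$
\ell=\mathbb E[\tanh(T/2)\mid y]=\frac{y-\mathbb E[T\mid y]}{\Delta}.
$$

The first expression is positive. Monotonicity of $\ell$ gives $\nu=\int_y^\infty\rho\le\rho/\ell$, so $\mathbb E\phi''=\ell\rho\ge\ell^2\nu$. By Price's theorem and $\phi'\le\phi$, the logarithmic derivative of $\mathbb E[\phi(X)\phi(X')]$ with respect to the covariance is at most $1$. This gives the bound on $\mathbb E\phi^2$.

(b) Suppose $y/\Delta\le1/2$. The Gaussian factor $e^{-x^2/2\Delta}$ lowers the average of any increasing function of $|x|$. Hence

$$
\mathbb E[T\mid y]\le\frac y\Delta\int x^2\cosh(x/2)\,\phi'(x)\,dx=\frac{\pi^3}{2}\,\frac y\Delta<\frac{16y}{\Delta}.
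$$

Thus $\ell\ge y/(2\Delta)$. For larger $y$, use monotonicity.

(c) Use $e^x-e^{2x}\le\phi(x)\le e^x$ and $\phi',\phi''=e^x+O(e^{2x})$, valid for all real $x$.

(d) The left side increases with the covariance. This settles the case $D\le48$, and otherwise lets us take the covariance equal to $D/3$. The left side is then $\mathbb E[F(Z)\tilde F(Z)]$, with $F(z)=\nu_{\Delta-D/3}(y-z\sqrt{D/3})$ and $\tilde F$ defined likewise.

Put $\sigma=\sqrt{\min(D,L)}/14$. For $z\le2\sigma$, the argument of $\nu$ is at least $\sqrt{LD}/2$, so (a) and (b) give $(\ln F)'\ge\sigma$. The ratios of $F$ and $\tilde F$ to $F_0(z)=e^{\sigma\min(z,2\sigma)}$ are therefore nondecreasing.

Nondecreasing functions of a real random variable are nonnegatively correlated. Using this twice, under the Gaussian law tilted by $F_0$, gives

$$
\frac{\mathbb E[F\tilde F]}{\mathbb EF\,\mathbb E\tilde F}\ge\frac{\mathbb EF_0^2}{(\mathbb EF_0)^2}\ge\tfrac12e^{\sigma^2}.\qquad∎
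$$

### 2. Proof of Theorem 2

For $t>0$ we have $\Delta>0$. The function $M(x)=\mathbb E\Phi(x+\sqrt\Delta Z)$ has Lipschitz constant at most $(2\pi\Delta)^{-1/2}$. Since $\theta>0$, Lemma (a) shows that $M(0)$ increases with $\Delta$, so $M(0)\ge\Phi(0)$.

Put $\sigma=\Lambda/\sqrt{2\pi I_2}$. By (6) and the Cauchy–Schwarz inequality,

$$
\|M(\Lambda fm)-M(0)\|_2\le\frac{\sigma|m|}{\sqrt{\langle g^2\rangle q}}\le\sigma .
$$

The outer bound gives $\langle\Phi\rangle\ge\Phi(0)-\sigma$, and hence $\liminf_t\sqrt q\ge\liminf_t\langle r\rangle\ge\Phi(0)-\sigma$. The inner bound and $\langle g\rangle=0$ give $|\dot m+m|\le\sigma|m|/\sqrt q$. Thus $m$ decays exponentially if $2\sigma<\Phi(0)$. By (3), this follows from the hypothesis on $s$. ∎

### 3. Proof of Theorem 3(a)

If $\Delta=0$, then $m=0$ and $\mathcal E\geq1$ for small $p$. Otherwise, compare the law of $\lambda(t)$ given $\xi$ with $\mathcal N(S,\Delta)$. The average relative entropy bounds the mutual information, so

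$$
I(\xi;\lambda(t))\le\frac{\Lambda^2m^2\langle f^2\rangle}{2\Delta}\le\frac{\Lambda^2}{2I_2}.
$$

Let $h_2$ be the binary entropy in nats. By Fano's inequality, the same information is at least $h_2(p)-h_2(p\mathcal E)$, which is $(1-o(1))pL$ when $\mathcal E\to0$. Now use (3). ∎

## Appendix C: Retrieval at all times

We prove Theorems 3(b) and 4(a) together. Write $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_1$ for averages over the background and the foreground. For the rules (4),

$$
\lambda=\theta-y+\Lambda bm\psi+h,\qquad y=\theta-S+\Lambda bm\big(\langle\psi\rangle+\epsilon\sqrt V\big).\tag{C1}
$$

In particular $\langle\Phi\rangle_0=\nu:=\nu_\Delta(y)$. Put $A=wp$ and $v^2=w(1-p)\langle r^2\rangle_0$, so that $\Delta=A\langle r^2\rangle_1+v^2$.

In both theorems, $b=O(L)$, $\Lambda b\ge L$ and $|m|\le2$. The table lists the values given by (9), together with two constants $v_*$ and $P_1$ that we choose.

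| | $A$ | $\kappa$ | $v_*^2$ | $P_1$ |
|---|---|---|---|---|
| Theorem 3(b) | $\sim(1-\delta)L/2$ | $p^{-3/4+o(1)}$ | $\delta L/4$ | $(1-\delta/2)L$ |
| Theorem 4(a) | $1$ | $\sim\sqrt{8/27}\,L/\sqrt p$ | $5/2$ | $L/4$ |

The cue gives $v(0)\le\delta_0\sqrt A$, $\langle r(0)\rangle_1\ge1-\delta_0$ and $y(0)=\theta+o(1)$. For small $\delta_0$ and $p$, the conditions

$$
y\ge\theta/2,\qquad \langle r\rangle_1\ge1-2\delta_0,\qquad v\le v_*\tag{C2}
$$

therefore hold strictly at $t=0$. We assume them on $[0,T]$ and show that they hold strictly there. By continuity they then hold for all times. Every $o(1)$ below is uniform in $T$, the age and the cue.

Under (C2), $\Delta$ lies in $[\Delta_-,\Delta_+]$, where $\Delta_-=(1-2\delta_0)^2A$ and $\Delta_+=A+v_*^2$.

**Step 1: the background generates the current.** We have $\langle r\rangle\le\sqrt{\Delta/w}=O(\sqrt p)$. Since $0\le\chi\le b\langle\Phi\rangle=b\langle\dot r+r\rangle$,

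$$
\int_u^t\chi\le o(1)\,(1+t-u),\qquad\text{and so}\qquad\int_0^te^{-(t-u)}R(t,u)\,du\le2 .
$$

The foreground thus contributes at most $2\kappa\Delta_+p=o(1)$ to (7) in absolute value. Hence $-S=P+o(1)$, where

$$
P(t)=\int_0^te^{-(t-u)}R(t,u)\Sigma(u)\,du,\qquad \Sigma=\kappa\Delta(1-p)\langle\Phi''\rangle_0 .
$$

Lemma (a) gives $\Sigma>0$, so $P\ge0$. By (C1), $y=\theta+P+o(1)$, which improves the first condition in (C2). Since $R(t,t)=1$ and $0\le\partial_tR\le\chi R$, we also have

$$
\Sigma-P\le\dot P\le\Sigma-(1-\chi)P.\tag{C3}
$$

**Step 2: the current spares the foreground.** Put $P_*=\ln(\kappa\Delta_+)+\Delta_+/2$. If $P\ge P_*$, Lemma (c) gives $\nu\le1/(\kappa\Delta_+)$. Then $\Sigma\le1$ and $\chi\le b(p+\nu)=o(1)$, so $\dot P<0$. Therefore $P\le P_*$ throughout.

We have $P_*\sim(1-\delta/8)L$ in the first row of the table, and $P_*\sim L/2$ in the second. Also $m\ge\langle r\rangle_1-o(1)$. For small $\delta_0$, the mean field of every foreground neuron therefore exceeds $\theta$ by at least $cL$, while $\Delta\le L$. It follows that

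$$
\Pr(\lambda\le\theta\mid\eta=1)=o(1),\qquad\langle\Phi\rangle_1=1-o(1),\qquad\langle r(t)\rangle_1\ge1-\delta_0e^{-t}-o(1).\tag{C4}
$$

This improves the second condition.

**Step 3: the current controls the background noise.** Define the nonincreasing function

$$
\Gamma(P)=\frac{\sqrt w}{(1-p)\kappa}\ \max_{\Delta_-\le\Delta\le\Delta_+}\ \frac{e^{\Delta/2}}{\Delta\,\ell_\Delta(P+\theta/2)^2},
$$

and let $H(P)=\int_0^P\Gamma$. Lemma (a) gives $\sqrt{w\langle\Phi^2\rangle_0}\le\Gamma(P)\Sigma$. From (C3) and $H(P)\ge P\,\Gamma(P)$,

$$
\Gamma(P)\Sigma\le\frac d{dt}H(P)+H(P).
$$

Minkowski's inequality, applied to the integral form of the rate equation, now gives

$$
v(t)\le e^{-t}v(0)+\int_0^te^{-(t-u)}\Gamma(P)\Sigma\,du\le\delta_0\sqrt A\,e^{-t}+H(P_*).\tag{C5}
$$

In the first row, Lemma (b) gives $\ell\ge c/L$, and $\Delta_+\sim(1-\delta/2)L/2$. Hence

$$
H(P_*)\le p^{-1/2+3/4-1/4+\delta/8+o(1)}=o(1).
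$$

In the second row, $\ell$ is bounded below and tends to $1$ uniformly as $P\to\infty$. Hence

$$
H(P_*)\le\big(\sqrt{27/32}+o(1)\big)\max_{[\Delta_-,\,7/2]}\frac{e^{\Delta/2}}{\Delta}.
$$

The convex function $e^{\Delta/2}/\Delta$ has maximum $\sqrt e$ on $[1,7/2]$, and $27e/32<5/2$. In both rows, (C5) therefore gives $v<v_*$ for small $\delta_0$ and $p$. Conditions (C2) hold for all times.

**Step 4: false positives disappear.** Let $t\ge L$. In the first row, (C4) and (C5) give $\langle(r-\eta)^2\rangle=o(p)$ and $\Delta\sim(1-\delta)L/2$.

In both rows $P_1-3\Delta/2\ge cL$. As long as $P\le P_1$, Lemma (a), Lemma (c) and the monotonicity of $\nu$ give

$$
\Sigma\ge c\,\kappa\Delta\ell^2e^{-P_1+\Delta/2}.
$$

This is $p^{-\delta/4+o(1)}$ in the first row and $p^{-1/4+o(1)}$ in the second. By (C3), $\dot P\ge L$ whenever $P\le P_1$. Thus $y\ge P\ge P_1$ for all $t\ge L+1$.

Because $(1-\delta/2)^2>1-\delta$, both rows satisfy $P_1^2/(2\Delta)\ge(1+c)L$. Hence $\Pr(\lambda>\theta\mid\eta=0)\le p^{1+c}$. Together with (C4), this gives $\mathcal E=o(1)$. Finally, $\chi\le b(p+e^{-P_1+\Delta/2})=o(1)$. ∎

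## Appendix D: Step rules optimizing capacity

Here $\psi=\eta$, and $y$ and $\nu$ are as in (C1). Put

$$
\hat s=spL^2,\qquad j=I_2pL^2,\qquad n=j/\Lambda^2 .
$$

Without forgetting, $\hat s\le j=n$. With forgetting, $\hat s=j\ln(n/j)$. Since $\ln z\le\sqrt z$, both cases satisfy

$$
\hat s^2\le jn\le n^2.\tag{D1}
$$

For the upper bounds we may assume $\hat s\ge c_1$ for a fixed $c_1>0$, on which constants may depend. For Theorem 4(b), take $c_1=1$.

### 1. Proof of Theorem 4(b)

Consider only times late enough that $\mathcal E=o(1)$. Then $\langle\Phi\rangle_1\ge1/2-o(1)$, so eventually $q\ge p/9$. The two error probabilities, together with $m\le1$, force

$$
\sqrt{L\Delta}\le y\le\Lambda bm\le\Lambda b .
$$

Since $\Delta\ge I_2b^2q$, we obtain $q\le pL/n$. With (D1), this gives $n\le9L$, $j\ge c/L$ and $q\le CpL$. Setting $D_0=wp/9$, we have $D_0\le\Delta\le CLD_0$.

On any late time window $W$ of length one, the rate equation gives $\int_W\langle\Phi\rangle\le C\sqrt{pL}$. Since $\nu\ge e^{-y}/4$, the quantity $y^*=\limsup_ty$ satisfies

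$$
\max\{L/2-\ln L,\ \sqrt{LD_0}\}\le y^*\le\Lambda b .\tag{D2}
$$

In particular $D_0\ge n/40$.

Gaussian integration by parts gives $\sqrt\Delta\langle\Phi'\rangle=\langle Z\Phi\rangle$ and $\Delta\langle\Phi''\rangle=\langle(Z^2-1)\Phi\rangle$, with $Z=h/\sqrt\Delta$. Truncating at $Z^2=8L$, and using Lemma (a) on the background, we find

$$
\sqrt\Delta\,\langle\Phi'\rangle\le\sqrt{8L}\,\langle\Phi\rangle+p,\qquad |\Delta\langle\Phi''\rangle|\le\min(\Delta,8L)\,\nu+2p .\tag{D3}
$$

As $b/\sqrt\Delta\le3L/\sqrt j\le CL^{3/2}$, it follows that $\int_W\chi=o(1)$. Early times therefore drop out of (7) as $t\to\infty$, and

$$
\limsup_t|S|\le C|\kappa|\Big(p+\sup_W\int_W\min(\Delta,8L)\,\nu\Big).\tag{D4}
$$

We now show that background activity at large variance produces too much noise. For $D=D_0,2D_0,4D_0,\dots$, let $W_D=\{u\in W:\Delta(u)\in[D,2D]\}$. For $u\le u'$ in $W_D$ we have $r(u')\ge r(u)/e$, so $\Delta(u,u')\ge D/3$. At the last time $t$ of a nonempty $W_D$, we have $r(t)\ge e^{-1}\int_{W_D}\Phi(\lambda)$. Lemma (d) gives

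$$
2D\ge\Delta(t)\ge c\,w\,e^{c\min(D,L)}\Big(\int_{W_D}\nu\Big)^2.\tag{D5}
$$

Sum separately over $D\le L$ and over $L<D\le CLD_0$. With (D2), this yields

$$
\sqrt w\int_W\min(\Delta,8L)\,\nu\le Ce^{-cD_0}+Cy^*p^c .
$$

By (9), $|\kappa|\le Cb/\sqrt p$, so $|\kappa|/\sqrt w\le CL/\sqrt j\le CL^{3/2}$. We also have $p\sqrt w\le3y^*\sqrt p$. The last term in the expression (C1) for $y$ is at most $6\sqrt{D_0/I_2}=o(y^*)$ in absolute value. Combining (C1) and (D4) therefore gives

$$
(1-o(1))\,y^*\le CLe^{-cD_0}/\sqrt j .
$$

By (D2), $j\le Ce^{-cD_0}$. By (D1),

$$
\hat s^2\le CD_0e^{-cD_0}\le C.\qquad∎\tag{D6}
$$

### 2. Properties of the variational problem

The series $1/U(d)=\sum_{i\ge0}2d^i/(i+2)!$ shows that $U$ decreases from $1$ to $0$. The function maximized in (10) has a positive derivative at $d=0$ and vanishes at infinity, so its maximizers are positive and finite.

Put $z=-U'/U=1-2(1-U)/d$, which lies in $(0,1)$. At a maximizer, the first-order condition reads

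$$
A+U+d=\frac{2(1-zU)}{z(1-U)}>2 .
$$

The derivative with respect to $A$ is thus negative at every maximizer, so $\mathcal B$ is strictly decreasing.

We also have $\mathcal B(A)\le C(1+A)^2e^{-A}$. With (D1), this shows that the points of (11) with objective at least $c_1$ form a compact set. Hence $C_*$ is attained. At a maximizer, (11) is an equality, since otherwise $j$ could be increased. Moreover $x\le1/2$, because $(1+x)^3/x$ is minimal at $1/2$, so lowering a larger $x$ to $1/2$ would make (11) strict.

We will need one more inequality:

$$
u(A+u)^2e^{-A-u}<\mathcal B(A)\qquad\text{for all }u>0.\tag{D7}
$$

For $u=1$, it holds because $d=0$ is not a maximizer. For $u<1$, compare with the $d>0$ that has $U(d)=u$.

For $u>1$, write $u=d_1/(1-e^{-d_1})$ and put $u_1=u-d_1=d_1/(e^{d_1}-1)$. Then $u_1e^{-u_1}=ue^{-u}$. Comparing power series gives $u_1<U(d_1)$, so $u_1=U(d)$ for some $d>d_1$. Hence $u_1+d>u$, which proves (D7).

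### 3. The upper bound in Theorem 5

Take stationary states with $\mathcal E\to0$, and put $q=\Delta_0/w$. The function $\mathcal C$ is increasing and convex on $[0,\Delta_0]$, since its Hermite expansion has nonnegative coefficients. Equations (8) therefore give

$$
q\ge\mathcal C(\Delta_0/2)\ge\mathcal C(0)=p\langle\Phi\rangle_1^2+(1-p)\nu^2 .
$$

It follows that $q\ge p/9$ and $\langle\Phi\rangle\le\sqrt q$. Lemma (d) also gives $\Delta_0\ge c\,w\,e^{c\min(\Delta_0,L)}\nu^2$, the counterpart of (D5).

These are the three consequences of the rate equation used in Section D1. That argument now applies with the single level $D=\Delta_0$ in place of the dyadic sum. It gives $\chi\to0$, $n\le40\Delta_0$ and $\hat s^2\le C\Delta_0e^{-c\Delta_0}$. Hence $\Delta_0$, $n$, $j$ and $\Lambda$ are bounded above and away from zero.

Put $x=\epsilon^2$, $A=wp$ and $Y=w\nu^2$. We have $Y\le2\Delta_0$, $y\ge L/2-\ln L$, and

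$$
9\Delta_0\ge A=\frac{j(1+x)b^2}{L^2}\ge\frac{n(1+x)y^2}{L^2}.\tag{D8}
$$

So $x$, $b/L$ and $y/L$ are bounded, and $\nu=O(\sqrt p)$.

Since $\mathcal E\to0$ and $\Delta_0\ge c$, the mean foreground field tends to $+\infty$. By Lemma (c), $w\,\mathcal C(z)=A+Ye^z+o(1)$ uniformly on $[0,\Delta_0]$. The equation for $S$, together with (9) and (C1), becomes

$$
(1+o(1))\,y=\frac{b\,\epsilon\,\Delta_0\,\nu}{2\beta(1+x)\sqrt p}.
$$

Thus $\epsilon>0$. Squaring gives

$$
Y\Delta_0^2=(1+o(1))\,\beta^2j\,\frac{(1+x)^3}{x}\Big(\frac{2y}L\Big)^2.\tag{D9}
$$

In particular, $x$ and $Y$ are bounded away from zero.

Pass to a subsequence on which all these bounded quantities converge, and keep the same symbols for the limits. With $u=Ye^{\Delta_\infty}$ and $d=\Delta_0-\Delta_\infty$, the last two equations of (8) become

$$
\Delta_\infty=A+u,\qquad d^2/2=u\,(e^d-1-d).
$$

So either $d=0$ or $u=U(d)$. By (10) and (D7),

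$$
Y\Delta_0^2=u(A+u+d)^2e^{-A-u}\le\mathcal B(A),
$$

with strict inequality if $d=0$.

Now (D8), (D9) and the monotonicity of $\mathcal B$ imply (11). Hence $\lim\hat s\le C_*$. If equality holds, then $(j,x,\Lambda)$ is a maximizer, so $x\le1/2$ and (11) is an equality. This forces $Y\Delta_0^2=\mathcal B(A)$, and therefore $d>0$.

### 4. A family that attains the bound

We fix the order parameters first and then solve for the parameters of the network. Take a maximizer $(j,x,\Lambda)$. Set $A=j(1+x)/(4\Lambda^2)$, let $d>0$ attain $\mathcal B(A)$, and put

$$
\Delta_\infty=A+U(d),\qquad\Delta_0=\Delta_\infty+d,\qquad Y=U(d)e^{-\Delta_\infty}.
$$

Give the foreground the mean field $\theta+\sqrt L$. Give the background the mean field $\theta-y$, with $y=L/2+y'$ and $y'$ bounded. By Lemma (c), $\mathcal C(z)/p\to1+\sigma e^z$, where $\sigma=e^{\Delta_0-2y'}$. Therefore

$$
\frac{1}{\mathcal C(\Delta_\infty)}\int_{\Delta_\infty}^{\Delta_0}\mathcal C\ \longrightarrow\ \frac{d+\sigma(e^{\Delta_0}-e^{\Delta_\infty})}{1+\sigma e^{\Delta_\infty}} .
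$$

The limit is strictly increasing in $\sigma$, and it equals $(\Delta_0^2-\Delta_\infty^2)/(2\Delta_\infty)$ at $\sigma=Y/A$. For small $p$, the intermediate value theorem gives a $y'$ at which the left side takes exactly this value, with $\sigma\to Y/A$. Setting $w=\Delta_\infty/\mathcal C(\Delta_\infty)$ solves the last two equations of (8), and $wp\to A$.

Next set $m=\langle\Phi\rangle_1-\nu$ and $b=(y+\sqrt L)/(\Lambda m)$. This solves the equation for $m$ and gives the prescribed gap between the two mean fields. We have $m\to1$, $b\sim L/(2\Lambda)$ and $\chi\to0$.

It remains to satisfy (C1), with $S$ given by (8). Once $\Delta_0$ and $b$ are fixed, this equation does not involve $\tau$. After division by $L/2$, it reads

$$
1=\frac{\epsilon}{1+\epsilon^2}\,\frac{\Delta_0\sqrt{Y/A}}{2\beta\Lambda}+o(1),
$$

uniformly for $\epsilon\in[0,1]$. The leading term is strictly increasing on this interval. Since (11) is an equality, it equals $1$ at $\epsilon=\sqrt x\in(0,1)$. Hence there is an exact solution with $\epsilon\to\sqrt x$.

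Finally, choose $\tau$ so that $I_2=w/(b^2(1+\epsilon^2))$, which gives $I_2pL^2\to j$. Take $s=\tau$ without forgetting, and $s=\tau\ln(1/\Lambda)$ with forgetting. Then (8) holds exactly and $spL^2\to C_*$. The mean fields lie at distances $\sqrt L$ and $L/2+O(1)$ from the threshold, with bounded variance, so $\mathcal E\to0$. This completes the proof of Theorem 5. ∎
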